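\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\term}[1]{\textbf{\textit{#1}}}

\title{A convolution theorem for nonlinear filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the convolution theorem of Boyd and Chua, as generalized by Ortega and Rossmannek, three properties of a linear filter with bounded inputs and finite-dimensional outputs coincide: weighted fading memory, minimal fading memory together with minimal continuity, and being a convolution.
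The theorem is extended here to nonlinear filters with values in an arbitrary Banach space.
Linearity is relaxed to the condition that second differences of step $\tau$ are $o(\tau)$.
This condition cannot be weakened to $O(\tau)$, and for finite-dimensional inputs it is necessary up to uniform approximation.
Under it, fading memory is shown to follow even from Borel measurability.
Summability of the impulse response gives way to a logarithmic decay law, whose exact order is found.
As an application, the analytic filters that have a Volterra series are characterized.
For inputs in $\ell^p$ with $p<\infty$, the degrees and codomains for which the theorem extends to polynomial filters are determined.
\end{abstract}

\noindent\textbf{Keywords:} automatic continuity, convolution theorem, fading memory property, modulus of smoothness, nonlinear I/O system, Volterra series.

\section{Introduction}

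A causal and time-invariant system has fading memory when the remote past of its input has little bearing on its present output.
This description can be read in two ways.
One may ask, for each input separately, that erasing its remote past barely changes the output.
Or one may ask that the output be insensitive to all modifications of the remote past at once, which is what continuity in a weighted norm expresses.
The first requirement is easier to verify.
The second is the one on which universal approximation theorems rest \cite{BC}.

For linear systems, the \term{convolution theorem} reconciles the two readings.
Boyd and Chua \cite[Thm.~5]{BC} proved that a scalar linear system is continuous in a weighted supremum norm precisely when it is a convolution.
Ortega and Rossmannek \cite{OR} formalized the first reading as the minimal fading memory property.
Their main result \cite[Thm.~10]{OR} shows that, for linear functionals on $\ell^p$ with $1<p\le\infty$ and a finite-dimensional codomain, this property and a very weak form of continuity are together equivalent to weighted fading memory.
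They give examples in which their theorem fails for an infinite-dimensional codomain.
They also ask whether their ideas apply to nonlinear functionals, and they suggest that fading memory hypotheses could take over part of the assumptions under which Volterra series were obtained in \cite{GO}.

More recent criteria for nonlinear fading memory start from a state-space model.
They use uniqueness of solutions on a compact state space, see \cite{OR2} and its references, or incremental input-to-state stability \cite{BCSF}.
For general input/output maps, the two readings differ, as the peak-hold operator of \cite{BC} shows.
We show that the obstruction is a lack of smoothness.
\textit{Our main result is that, for uniformly bounded inputs, the convolution theorem holds for all uniformly smooth functionals and all Banach codomains.}
Uniform smoothness means that second differences of step $\tau$, which vanish for linear maps, are $o(\tau)$.
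It implies neither continuity nor differentiability.

The closest earlier results come from Banach space theory.
For linear maps, our statements are variants of the Orlicz--Pettis theorem and of facts about bounded multiplier convergent series \cite{Diestel,Swartz}, and the role of Borel measurability goes back to Christensen \cite{Christensen}.
For nonlinear maps, H\'ajek \cite{Hajek}, following work of Wells \cite{Wells}, proved that a real function with a uniformly continuous derivative on the ball of $c_0$ is weakly uniformly continuous.
Deville and H\'ajek \cite{DH} proved that if a vector-valued map of this kind is not compact, then its extension to the bidual has a non-compact derivative at some point; see also \cite{HJ,Pernecka}.
For scalar inputs and a uniformly continuous derivative, these results already offer a route from minimal to weighted fading memory, and we do not claim that special case.
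To our knowledge, what is new is the theorem without derivatives, the nonlinear measurability criterion, the characterization of fading memory among all functionals, and the sharp decay rate.
The rate is also a quantitative form of H\'ajek's theorem.
A related logarithm is known from lower bounds for smooth approximations of the maximum \cite{EMMZ,SG}.

None of these nonlinear results is used in our proofs.
Our method is to perturb disjoint stretches of the past by independent random walks.
Smoothness makes the perturbation almost invisible on average, and independence prevents many stretches from each having a noticeable effect.
About half of the walks are stopped at every step, a device borrowed from the deterministic arguments in \cite{Wells,Hajek}.

Section~\ref{sec_notions} recalls the notions of fading memory and introduces those of smoothness.
Section~\ref{sec_smooth} contains the main result, Theorem~\ref{thm_main}, followed by its converse, its quantitative version, and examples.
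Section~\ref{sec_volterra} treats Volterra series and inputs in $\ell^p$ with $p<\infty$.
All proofs are collected in two appendices.

\section{Notions of fading memory and smoothness}
\label{sec_notions}

Let $\Zc$ and $\Yc$ be non-zero real Banach spaces, and let $\Z_-=\{0,-1,-2,\dots\}$.
For use in examples, fix $v\in\Zc$, $f\in\Zc^*$, and $y\in\Yc$ of norm one with $f(v)=1$.
Inputs are sequences $z=(z_t)_{t\in\Z_-}$ in $\Zc$.
The map $\delta^t\colon\Zc\to\Zc^{\Z_-}$ places a vector at time $t$ and zeros elsewhere.
For $J\subseteq\Z_-$, the sequence $1_Jz$ agrees with $z$ on $J$ and vanishes off $J$.
The recent and the remote past of $z$ are
\[
P_nz=1_{\{t>-n\}}z,\qquad Q_nz=z-P_nz .
\]
We write $\B^p$ for the closed unit ball of $\ell^p(\Zc)$, and we put $\B=\B^\infty$ and $\B_0=\B\cap c_0(\Zc)$.
A \term{weighting sequence} is a monotone $w\in(0,1]^{\Z_-}$ that tends to zero at $-\infty$.
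It defines the norms $\norm{z}_{w,p}=(\sum_t w_t\norm{z_t}^p)^{1/p}$ and $\norm{z}_{w,\infty}=\sup_t w_t\norm{z_t}$.

A causal and time-invariant filter is determined by its output at time zero.
We therefore work with \term{functionals} $H\colon\D\to\Yc$, where $\D$ is convex, invariant under every $P_n$, and satisfies $c_0(\Zc)\cap\B^p\subseteq\D\subseteq\ell^p(\Zc)$.
The functions $L\circ H$ with $L\in\Yc^*$ are the \term{readouts} of $H$.

\begin{definition}[\cite{OR}]
The functional $H$ is \term{minimally continuous} if every $H\circ\delta^t$ is continuous on the unit ball of $\Zc$.
It has the \term{minimal fading memory property (minimal FMP)} if $H(P_nz)\to H(z)$ for every $z\in\D$.
It is \term{$p$-continuous} if it is continuous for $\norm{\cdot}_p$, and it has the \term{$p$-weighted FMP} if it is continuous for $\norm{\cdot}_{w,p}$ for some weighting sequence $w$.
\end{definition}

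On a bounded subset of $\ell^p(\Zc)$, the norms $\norm{Q_nz}_{w,p}$ tend to zero uniformly, so every weighted norm induces the product topology there.
On such a domain, the $p$-weighted FMP does not depend on $w$, and we also call it \term{product continuity}.

\begin{definition}
The \term{modulus of smoothness} of a map $H$ on a convex subset $\D$ of a normed space is
\[
\rho_H(\tau)=\sup\Big\{\big\lVert\tfrac12H(z+h)+\tfrac12H(z-h)-H(z)\big\rVert \colon z\pm h\in\D,\ \norm{h}\le\tau\Big\}\in[0,\infty].
\]
The map $H$ is \term{uniformly smooth} if $\rho_H(\tau)/\tau\to0$ as $\tau\to0$.
For inputs, the norm is $\norm{\cdot}_\infty$.
\end{definition}

Every linear functional, continuous or not, has $\rho_H=0$.
In one variable, uniform smoothness is Zygmund's condition, which holds for some continuous functions that are almost nowhere differentiable \cite{Zygmund}.
We call $H\colon\B\to\Yc$ \term{uniformly differentiable} if it is $\infty$-continuous and has a uniformly continuous Fr\'echet derivative $DH$ in the interior of $\B$.
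Then $H$ and $DH$ are bounded, and $DH$ extends to $\B$.
If $\omega_{DH}$ denotes its modulus of continuity, then
\begin{equation}
\label{eq_taylor}
\norm{H(z+h)-H(z)-DH(z)h}\le\norm{h}_\infty\,\omega_{DH}(\norm{h}_\infty)\qquad\text{for }z,\,z+h\in\B .
\end{equation}
In particular, $H$ is uniformly smooth.
For a nonlinear functional, the kernel of a convolution has to depend on the input.

\begin{definition}
A uniformly differentiable functional $H\colon\B\to\Yc$ has a \term{convolution representation} if the operators $\kappa_t(z)=DH(z)\circ\delta^t$ satisfy
\begin{equation}
\label{eq_conv}
DH(z)h=\lim_{n\to\infty}\sum_{t>-n}\kappa_t(z)h_t\qquad\text{for all }z,h\in\B .
\end{equation}
\end{definition}

Integrating \eqref{eq_conv} along a ray gives, by dominated convergence,
\[
H(z)=H(0)+\sum_{t\le0}\Big(\int_0^1\kappa_t(sz)\,ds\Big)z_t .
\]
If $H$ is linear, the kernel is constant, and \eqref{eq_conv} is the formal convolution representation of \cite{OR}.

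\section{Smooth fading memory functionals}
\label{sec_smooth}

\subsection{Main result}

The following theorem places no restriction on the Banach spaces $\Zc$ and $\Yc$.

\begin{theorem}[\textbf{Nonlinear Convolution Theorem}]
\label{thm_main}
For a uniformly smooth functional $H\colon\B\to\Yc$, the following are equivalent.
\begin{enumerate}[\upshape(i)]\itemsep=0em
\item $H$ has the $\infty$-weighted FMP.
\item $H$ has the minimal FMP and is minimally continuous.
\item Every readout of $H$ is Borel measurable for the product topology.
\end{enumerate}
If $H$ is uniformly differentiable, they are also equivalent to the following.
\begin{enumerate}[\upshape(i)]\setcounter{enumi}{3}
\item $H$ has a convolution representation.
\end{enumerate}
In that case, the limit in \eqref{eq_conv} is uniform in $h\in\B$. If $\Zc$ is finite-dimensional, it is uniform in $z\in\B$ as well.
\end{theorem}

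The theorem carries over to larger and to smaller domains.

\begin{corollary}
\label{cor_domains}
\leavevmode
\begin{enumerate}[\upshape(a)]\itemsep=0em
\item Let $H\colon\ell^\infty(\Zc)\to\Yc$. Suppose that $H$ is linear, or that $\Zc$ is finite-dimensional and $H$ is uniformly smooth on every ball. Then {\upshape(i)--(iii)} are equivalent for $H$.
\item Let $\Yc$ be a Hilbert space, let $\B_0\subseteq\D\subseteq\B$, and let $H\colon\D\to\Yc$ be uniformly smooth. Then {\upshape(i)} and {\upshape(ii)} are equivalent, and they imply that $z\mapsto\lim_nH(P_nz)$ is a product continuous extension of $H$ to $\B$. If $\D=\B_0$, they are also equivalent to $\infty$-continuity.
\end{enumerate}
\end{corollary}

For a linear functional with a finite-dimensional codomain, uniform convergence in \eqref{eq_conv} amounts to $\sum_t\norm{\kappa_t}<\infty$.
Thus the two results contain the case $p=\infty$ of \cite[Thm.~10]{OR} for Banach input spaces.

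Smoothness is the right substitute for linearity: up to uniform approximation, it is exactly what separates the minimal from the weighted FMP.

\begin{theorem}
\label{thm_closure}
Suppose $\Zc$ is finite-dimensional.
An arbitrary functional $H\colon\B\to\Yc$ has the $\infty$-weighted FMP if and only if it has the minimal FMP and is a uniform limit of bounded uniformly smooth functionals.
The ``if'' part holds for every $\Zc$.
\end{theorem}

The approximating functionals are not assumed to have any kind of fading memory.

It remains to see what becomes of the summability of the impulse response.
Call a family $h^1,h^2,\dots$ \term{admissible at} $z\in\B$ if its members have pairwise disjoint supports and $z+h^i\in\B$ for all $i$.
Put
\[
\mu_n(H)=\sup\Big\{\min_{1\le i\le n}\norm{H(z+h^i)-H(z)}\colon z\in\B,\ h^1,\dots,h^n\text{ admissible at }z\Big\}.
\]
Among any $n$ disjoint periods of time, there is then one in which altering the input moves the output by at most $\mu_n(H)$.
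In particular, $\mu_n(H)$ bounds the $n$-th largest impulse response $\norm{H(\delta^tv)-H(0)}$.
For a scalar linear convolution, $\mu_n(H)\le\frac2n\sum_t\norm{\kappa_t}$.

\begin{theorem}
\label{thm_rate}
Suppose $\Yc$ is a Hilbert space.
Let $\omega\colon[0,1]\to[0,1]$ be continuous, concave, and non-decreasing with $\omega(0)=0$ and $\omega(1)=1$.
Let $\mathcal S_\omega$ be the set of all $H\colon\B\to\Yc$ with $\sup_\B\norm{H}\le1$ and $\rho_H(\tau)\le\tau\omega(\tau)$ for $\tau\in[0,1]$.
Then, for all $n\ge8$,
\[
\frac1{11}\,\omega\Big(\frac1{\log n}\Big)\le\sup_{H\in\mathcal S_\omega}\mu_n(H)\le28\,\omega\Big(\frac1{\log n}\Big).
\]
The lower bound is achieved by the impulse responses of a functional that depends only on $P_nz$.
\end{theorem}

\subsection{Discussion and examples}

\subsubsection{The smoothness threshold}

The peak-hold functional $H(z)=\norm{z}_\infty$ satisfies $\rho_H(\tau)\le\tau$ and condition (ii).
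It violates (i), because $H(\delta^tv)=1$ while $\delta^tv\to0$ in the product topology.
The functional $\limsup_t\norm{z_t}$ has the same bound on its modulus and satisfies (iii) but not (ii).
Hence $o(\tau)$ cannot be replaced by $O(\tau)$ in either implication.

Nor can uniformity be traded for more derivatives.
Let $\Zc=\Yc=\R$.
Take $C^\infty$ functions $\phi$ and $\chi$ with $\phi(1)=\chi(0)=1$, with $\phi=0$ on $[-\frac12,\frac12]$, and with $\chi=0$ outside $[-\frac14,\frac14]$. Set
\[
H(z)=\sum_{t\le0}\phi(z_t)\prod_{t<s\le0}\chi(z_s).
\]
If $\norm{z}_\infty\le\frac13$, all terms vanish near $z$.
If $|z_s|>\frac13$ for some $s$, all terms with $t<s$ vanish near $z$.
So $H$ is of class $C^\infty$ on $\ell^\infty(\R)$, satisfies (ii), and has a derivative with finite memory at every point.
Yet $H(\delta^t1)=1$ and $H(0)=0$, so (i) fails.

\subsubsection{Infinite-dimensional spaces}

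The identity of $\ell^\infty(\Zc)$ is used in \cite{OR} to show that $\infty$-continuity does not imply the weighted FMP.
It lacks the minimal FMP, in agreement with Corollary~\ref{cor_domains}(a).
What is lost with an infinite-dimensional codomain is absolute convergence.
The linear map $z\mapsto(z_t/(1-t))_t$ from $\ell^\infty(\R)$ to $\ell^2(\R)$ has fading memory, although $\sum_t\norm{\kappa_t}=\infty$.

The inclusion of $\B_0$ in $c_0(\Zc)$ shows that Corollary~\ref{cor_domains}(b) needs some restriction on $\Yc$.
The restriction on $\Zc$ in part (a) cannot be dropped either.
Let $\Zc=\ell^1(\R)$, with unit vectors $e_t$ and coordinate functionals $e_t^*$.
The continuous quadratic functional $H(z)=\sum_{t<0}e_t^*(z_0)f(z_t)$ satisfies (ii) on $\ell^\infty(\Zc)$.
For any weighting sequence $w$, it equals one at $w_t^{1/2}\delta^0e_t+w_t^{-1/2}\delta^tv$, and these inputs have weighted norm at most $w_t^{1/2}$.

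\subsubsection{Slowly decaying memory}

Take $\omega(\tau)=\tau$, and let $H^{(n)}$ be the extremal functional from the proof of Theorem~\ref{thm_rate}.
The sum $\sum_{j\ge3}j^{-2}H^{(2^j)}$ lies in $\mathcal S_\omega$ and has the $\infty$-weighted FMP.
Its response to the impulse $\delta^tv$ is at least a constant times $(\log|t|)^{-3}$ for $t\le-2$.
So even a quadratic modulus of smoothness does not make any power of the impulse response summable.

\subsubsection{Nonlinear state equations}

Consider $x_t=\Phi(x_{t-1},z_t)$ with a continuous map $\Phi$ and a Banach state space $\Xc$.
Let $\psi_n(z)$ be the state at time zero when the system starts from a fixed state at time $-n$.
Suppose that $\sup_n\rho_{\psi_n}(\tau)=o(\tau)$ on $\B$, which is automatic for linear $\Phi$, and that $\psi_n(z)$ converges for each $z\in\B$.
Then $\Psi=(\psi_n)_n$ is a uniformly smooth functional with values in the Banach space of convergent sequences in $\Xc$.
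It is the pointwise limit of the product continuous maps $(\psi_1,\dots,\psi_n,\psi_n,\dots)$, so it satisfies (iii).
By Theorem~\ref{thm_main}, $\Psi$ has the $\infty$-weighted FMP, and hence so does $\lim_n\psi_n$.
If $\Zc$ is finite-dimensional, then $\Psi(\B)$ is compact, and therefore $\psi_n$ converges uniformly over all inputs.
Neither contractivity nor a compact state space is needed.
The infinite-dimensional codomain is used here even when $\Xc=\R$.

\section{Volterra series and polynomial functionals}
\label{sec_volterra}

A \term{$j$-homogeneous polynomial} is a map $z\mapsto A(z,\dots,z)$, where $A$ is symmetric and $j$-linear on $\ell^p(\Zc)$ but not necessarily continuous.
A polynomial of degree at most $m$ is a sum of such maps with $0\le j\le m$.
We say that $H$ has a \term{Volterra representation} if there are continuous multilinear maps $\kappa_{t_1,\dots,t_j}\colon\Zc^j\to\Yc$ such that, for every input $z$,
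\begin{equation}
\label{eq_volterra}
H(z)=H(0)+\sum_{j\ge1}\ \lim_{n\to\infty}\sum_{t_1,\dots,t_j>-n}\kappa_{t_1,\dots,t_j}(z_{t_1},\dots,z_{t_j}).
\end{equation}
The representation has \term{order} $m$ if the terms with $j>m$ are absent.

In \cite{GO}, Volterra series are derived for filters that are analytic with respect to a weighted norm, a hypothesis that presupposes the weighted FMP.
The next result shows that analyticity in the supremum norm and the minimal FMP suffice.
This confirms, for expansions of the form \eqref{eq_volterra}, the suggestion made in \cite{OR}.

\begin{theorem}
\label{thm_volterra}
Let $H=\sum_{j\ge0}H_j$ on $\B$, where each $H_j$ is an $\infty$-continuous $j$-homogeneous polynomial and $\sum_j\sup_\B\norm{H_j}<\infty$.
Then the following are equivalent: the $\infty$-weighted FMP, the minimal FMP, Borel measurability of all readouts for the product topology, and the existence of a Volterra representation.
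\end{theorem}

After rescaling the inputs, this applies to every functional that is analytic at the origin of $\ell^\infty(\Zc)$.

For $p<\infty$, no amount of smoothness gives an analog of Theorem~\ref{thm_main}.
Indeed, if $m\ge p$, then the polynomial $\sum_tf(z_t)^my$ is $p$-continuous, but it takes the value $y$ at every $\delta^tv$.
What matters instead is the degree in relation to the geometry of the codomain.
The proof of the following classification adapts the known technique behind the Pe\l czy\'nski--Pitt theorem \cite{AF,GJ}.

\begin{theorem}
\label{thm_p}
Let $p\in[1,\infty)$ and $m\in\N$.
\begin{enumerate}[\upshape(a)]\itemsep=0em
\item A polynomial $H\colon\B^p\to\Yc$ of degree at most $m$ is $p$-continuous if and only if it has the minimal FMP and every $H\circ P_n$ is continuous, if and only if it has a Volterra representation of order $m$.
\item All polynomials with the properties in {\upshape(a)} have the $p$-weighted FMP if and only if $m<p$ and every bounded linear operator $\ell^{p/m}(\R)\to\Yc$ is compact.
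\end{enumerate}
If $m=1$ or $\Zc$ is finite-dimensional, the same holds with $\ell^p(\Zc)$ in place of $\B^p$.
\end{theorem}

For finite-dimensional $\Yc$, the condition in (b) reads $p>m$.
With $m=1$, this is the distinction between $p=1$ and $p>1$ in \cite[Thm.~10]{OR}.
By Pitt's theorem, the condition reads $p>ms$ for $\Yc=\ell^s(\R)$ with $1\le s<\infty$, and $p>2m$ for an infinite-dimensional Hilbert space.

\section{Conclusion}

For uniformly bounded inputs, the convolution theorem depends neither on linearity nor on the dimension of the codomain.
It depends on second differences being of smaller order than their step.
Within that class, a functional without fading memory must have a non-Borel readout, as a Banach limit does.
Nonlinearity shows only in the rate, which drops from $1/n$ to $\omega(1/\log n)$.
For $p<\infty$, by contrast, both the degree and the codomain are restricted.

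Two questions are not settled here.
One is the exact rate under bounds on higher derivatives.
The other concerns continuous time.
With $\Zc=L^\infty((-1,0])$, the space $\ell^\infty(\Zc)$ is $L^\infty((-\infty,0])$, so Theorem~\ref{thm_main} applies to continuous-time functionals.
The operators $\kappa_t(z)$ then act on whole unit intervals, and representing them by integral kernels requires further hypotheses.

\appendix

\section{Technical details for Section III}

\subsection*{Regularity}

For a bounded uniformly smooth map $H$, we write
\[
M=\sup\norm{H},\qquad \epsilon_k=\epsilon_k(H)=\frac{2M}k+k\rho_H\Big(\frac2k\Big),
\]
so that $\epsilon_k\to0$ as $k\to\infty$.
Every map $H$ is approximately additive in the following sense. If $\norm{h},\norm{h'}\le\tau$ and the four points below lie in the domain, then
\begin{equation}
\label{eq_four}
\norm{H(x+h+h')-H(x+h)-H(x+h')+H(x)}\le4\rho_H(\tau).
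\end{equation}
This holds because the pairs $\{x,x+h+h'\}$ and $\{x+h,x+h'\}$ have the same midpoint.

\begin{lemma}
\label{lem_reg}
Let $B$ be the closed unit ball of a Banach space, and let $H\colon B\to\Yc$ be uniformly smooth.
\begin{enumerate}[\upshape(a)]\itemsep=0em
\item If $H$ is bounded, then $\norm{H(x+(u-x)/k)-H(x)}\le\epsilon_k$ for all $x,u\in B$ and $k\in\N$, and $H$ is uniformly continuous.
\item If $H$ is bounded near an interior point, or if all its readouts are Borel for the norm topology, then $H$ is bounded.
\item If $B$ is $\B$ or $\B_0$ and every $H\circ\delta^t$ is continuous at zero, then every $H\circ P_n$ is product continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a_j=H(x+j(u-x)/k)$ for $0\le j\le k$.
Consecutive increments of this sequence differ by at most $2\rho_H(2/k)$. Hence
\begin{equation}
\label{eq_segment}
\norm{a_k-a_0-k(a_1-a_0)}\le k^2\rho_H(2/k).
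\end{equation}

(a) The inequality follows on dividing \eqref{eq_segment} by $k$.
Let $\norm{x-x'}\le1/k$.
Apply the inequality to $x'$ with $u=0$, and to $x$ with $u=(k-1)(x'-x)$.
It shows that $H(x')$ and $H(x)$ are both within $\epsilon_k$ of $H((1-1/k)x')$.

(b) Suppose $H$ is bounded near $x$.
For large $k$, the number $\rho_H(2/k)$ is finite, and $a_0$ and $a_1$ are bounded independently of $u$.
Then \eqref{eq_segment} bounds $a_k=H(u)$.

Now let $g$ be a Borel readout.
By Baire's theorem, some set $S=\{|g|\le N\}$ is non-meager.
Having the Baire property, $S$ is comeager in an open ball inside $B$, with center $x_0$ and radius $2s$, say. We may take $s$ so small that $\rho_g(s)<\infty$.
If $\norm{x-x_0}<s$, then comeager many $h$ with $\norm{h}<s$ satisfy $x\pm h\in S$.
Thus $|g(x)|\le N+\rho_g(s)$, and $g$ is bounded by the first part.
If this holds for all readouts, then $H$ is bounded by the uniform boundedness principle.

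(c) Take $\tau\le1$ with $\rho_H(\tau)<\infty$.
For $\norm{z}_\infty\le\tau$, repeated use of \eqref{eq_four} gives
\[
\norm{H(P_nz)-H(0)}\le\sum_{t>-n}\norm{H(\delta^tz_t)-H(0)}+4n\rho_H(\tau).
\]
So the restriction of $H$ to the unit ball of $P_n\ell^\infty(\Zc)\cong\Zc^n$ is bounded near zero.
By (b) and (a), this restriction is continuous.
\end{proof}

For $H\colon\B\to\Yc$, the influence of the remote past at $z$ is measured by
\[
R_H(z)=\lim_{n\to\infty}\sup\{\norm{H(z+h)-H(z)}\colon z+h\in\B,\ P_nh=0\},
\]
where the supremum is non-increasing in $n$.
Every $z'\in\B$ lies at distance $\norm{P_n(z'-z)}_\infty$ from $z+Q_n(z'-z)\in\B$.
Consequently, \emph{a uniformly continuous $H$ is product continuous if and only if $R_H=0$.}

\subsection*{Random perturbations}

Fix $k\ge3$.
Let $\sigma_{i,l}$ be independent uniform random signs, and define, for $0\le j\le k$,
\[
\theta_i^j=\frac1k\sum_{l=1}^j\sigma_{i,l}\,\mathbf 1\{\sigma_{i,1}=\dots=\sigma_{i,l-1}=1\},\qquad\theta_i=\theta_i^k .
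\]
For each $i$, this is a random walk that is stopped after its first downward step.
The walks are independent and stay in $[-1/k,1]$, and the event $\{\theta_i=1\}$ has probability $2^{-k}$.
Put $r=1-2/k$. Given a finite or infinite family $(h^i)$ admissible at $z$, set
\begin{equation}
\label{eq_X}
X^j=r\Big(z+\sum_i\theta_i^jh^i\Big),\qquad X=X^k .
\end{equation}
Each entry of $X^j$ has the form $r(z_t+\theta h_t^i)$.
Its norm is at most $r$ if $\theta\in[0,1]$, and at most $r(1+2/k)\le1$ if $\theta\in[-1/k,0]$.
Thus $X^j\in\B$.

\begin{lemma}
\label{lem_noise}
Let $H\colon\B\to\Yc$ be bounded and uniformly smooth, and let $h^1,\dots,h^n$ be admissible at $z$. Then, for every $i\le n$,
\begin{equation}
\label{eq_noise}
\norm{\E H(X)-H(z)}\le2\epsilon_k,\qquad\norm{\E[H(X)\mid\theta_i=1]-H(z+h^i)}\le2\epsilon_k .
\end{equation}
If $\Yc$ is a Hilbert space, then
\begin{equation}
\label{eq_mu}
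\mu_n(H)\le4\epsilon_k+M\sqrt{2^k/n}\qquad\text{for all }k\ge3,
\end{equation}
and in particular $\mu_n(H)\to0$.
The same holds with $\B_0$ in place of $\B$ throughout.
\end{lemma}

\begin{proof}
Condition on the signs $\sigma_{i,l}$ with $l<j$.
Then $X^{j-1}$ is fixed, and the increment $X^j-X^{j-1}$ is symmetrically distributed.
Its norm is at most $2/k$, whatever the value of $n$, because the $h^i$ have disjoint supports and norm at most two.
Hence $\norm{\E H(X^j)-\E H(X^{j-1})}\le\rho_H(2/k)$.
Summing over $j$ gives $\norm{\E H(X)-H(rz)}\le\epsilon_k$.
Lemma~\ref{lem_reg}(a) with $x=z$ and $u=-z$ gives $\norm{H(rz)-H(z)}\le\epsilon_k$.
This proves the first inequality in \eqref{eq_noise}.
By independence, the second is the first one applied to the family $(h^l)_{l\ne i}$, which is admissible at $z+h^i$.

Now let $\Yc$ be a Hilbert space.
Put $\pi=2^{-k}$ and $b_i=\E[H(X)\mid\theta_i=1]-\E H(X)$.
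The random variables $\xi_i=(\mathbf 1\{\theta_i=1\}-\pi)/\sqrt{\pi(1-\pi)}$ are orthonormal, and $\E[\xi_iH(X)]=\sqrt{\pi/(1-\pi)}\,b_i$.
Bessel's inequality yields $\sum_i\norm{b_i}^2\le2^kM^2$.
So $\norm{b_i}\le M\sqrt{2^k/n}$ for some $i$, and \eqref{eq_mu} follows from \eqref{eq_noise}.

Finally, $H$ was evaluated only in the span of $z,h^1,\dots,h^n$, so the proof applies to $\B_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm_rate}}]
Let $H\in\mathcal S_\omega$ and $k=\lceil\log n\rceil\ge3$.
Concavity gives $\tau\le\omega(\tau)$ and $\omega(2\tau)\le2\omega(\tau)$, so that $\epsilon_k\le6\,\omega(1/k)\le6\,\omega(1/\log n)$.
Moreover,
\[
\sqrt{2^k/n}\le\sqrt2\,n^{-0.15}\le4/\log n\le4\,\omega(1/\log n).
\]
The upper bound now follows from \eqref{eq_mu}.

For the lower bound, let $s=2\log n$ and $g(z)=(\sum_{t>-n}|f(z_t)|^s)^{2/s}$.
On $\R^n$, we have $\norm{\cdot}_s\le\sqrt e\,\norm{\cdot}_\infty$.
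Hence $0\le g\le e$ on $\B$, and $g$ is $2e$-Lipschitz there.
Since $s\ge2$, the inequality
\[
0\le\tfrac12\norm{a+b}_s^2+\tfrac12\norm{a-b}_s^2-\norm{a}_s^2\le(s-1)\norm{b}_s^2
\]
holds for all $a,b\in\R^n$ \cite{BCL}.
Together, these facts give $\rho_g(\tau)\le2e\tau\min\{1,s\tau\}$.
As $\omega$ is concave and non-decreasing, $\omega(1/s)\min\{1,s\tau\}\le\omega(\tau)$.
Therefore $H^{(n)}=\frac{\omega(1/s)}{2e}\,g\,y$ belongs to $\mathcal S_\omega$.
It vanishes at zero, and at each of the $n$ impulses $\delta^tv$ with $t>-n$, its norm is
\[
\frac{\omega(1/s)}{2e}\ge\frac{\omega(1/\log n)}{4e}\ge\frac{\omega(1/\log n)}{11}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm_closure}}]
Suppose that $\Zc$ is finite-dimensional and $H$ is product continuous.
Then $\B$ is compact in the product topology.
By a partition of unity, $H$ is a uniform limit of finite sums $\sum_i\phi_iy_i$ with continuous scalar $\phi_i$ and $y_i\in\Yc$.
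As in \cite{BC}, the Stone--Weierstrass theorem approximates each $\phi_i$ by polynomials in finitely many entries. These are bounded and uniformly smooth.
The minimal FMP is clear.

Conversely, suppose that $H$ has the minimal FMP and is a uniform limit as stated.
By Lemma~\ref{lem_reg}(a), $H$ is bounded and uniformly continuous.
Assume that $R_H(z)>c>0$ for some $z$.
Starting from $n_0=0$, construct integers $n_i$ and perturbations $h^i$ as follows.
Choose $h$ with $P_{n_{i-1}}h=0$, $z+h\in\B$, and $\norm{H(z+h)-H(z)}>c$.
By the minimal FMP at $z+h$, there is $n_i>n_{i-1}$ such that $h^i=P_{n_i}h$ satisfies
\[
\norm{H(P_{n_i}z+h^i)-H(z)}>c .
\]
The family $(h^i)$ is admissible at $z$.

Let $G$ be bounded and uniformly smooth with $\sup\norm{H-G}\le\eta$.
Fix $k\ge3$, define $X$ by \eqref{eq_X}, and put $F_i=H(P_{n_i}X)$.
Observe that $P_{n_i}X$ is the random input \eqref{eq_X} for the family $h^1,\dots,h^i$ at $P_{n_i}z$.
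Applying \eqref{eq_noise} to $G$, we get for $i\ge2$
\begin{align*}
\norm{\E[F_i\mid\theta_i=1]-H(P_{n_i}z+h^i)}&\le2\epsilon_k(G)+2\eta,\\
\norm{\E F_{i-1}-H(P_{n_{i-1}}z)}&\le2\epsilon_k(G)+2\eta .
\end{align*}
Since $F_{i-1}$ is independent of $\theta_i$, it follows that
\[
\norm{H(P_{n_i}z+h^i)-H(P_{n_{i-1}}z)}\le4\epsilon_k(G)+4\eta+2^k\,\E\norm{F_i-F_{i-1}} .
\]
By the minimal FMP, $H(P_{n_{i-1}}z)\to H(z)$, and $F_i\to H(X)$ for every outcome.
The last term therefore tends to zero by dominated convergence, and $c\le4\epsilon_k(G)+4\eta$.
Choosing first $\eta$ small and then $k$ large gives a contradiction.
\end{proof}

\subsection*{Measurable functionals}

The proof of Theorem~\ref{thm_main} has three steps: small perturbations of a readout, arbitrary perturbations of a readout, and the passage from the readouts to $H$.
The first step is a category argument in the spirit of \cite{Christensen}.

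\begin{lemma}
\label{lem_baire}
Let $g\colon\B\to\R$ be bounded and Borel for the product topology. If $x,\,x+h\in\B$, then
\[
\limsup_{n\to\infty}|g(x+Q_nh)-g(x)|\le76\,\rho_g(\norm{h}_\infty).
\]
\end{lemma}

\begin{proof}
Put $\eta=4\rho_g(\norm{h}_\infty)$, and let $\nu(A)=g(x+1_Ah)-g(x)$ for $A\subseteq\Z_-$.
This is a Borel function on the Cantor space of subsets of $\Z_-$.
By \eqref{eq_four}, $|\nu(A\cup A')-\nu(A)-\nu(A')|\le\eta$ for disjoint $A$ and $A'$.

Let $\epsilon>0$.
For some $c'\in\R$, the set $\{|\nu-c'|\le\epsilon\}$ is non-meager, and hence comeager in a cylinder $\{A\colon A\cap(-n_0,0]=A_0\}$.
Fix any $n\ge n_0$, and put $J=\{t\le-n\}$ and $c=c'-\nu(A_0)$.
Comeager many subsets $A$ of $J$ satisfy $|\nu(A_0\cup A)-c'|\le\epsilon$, and thus $|\nu(A)-c|\le\epsilon+\eta$. Call these subsets good.

For $d\in\{2,3\}$, consider the compact space $\{1,\dots,d\}^J$ of colorings of $J$.
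The map that sends a coloring to the class of a given color is continuous and open, so preimages of comeager sets are comeager.
By Baire's theorem, $J$ can be partitioned into $d$ good sets.
Therefore
\[
|\nu(J)-2c|\le2\epsilon+3\eta,\qquad|\nu(J)-3c|\le3\epsilon+5\eta .
\]
Writing $\nu(J)=3(\nu(J)-2c)-2(\nu(J)-3c)$, we obtain $|\nu(J)|\le12\epsilon+19\eta$.
Since $\nu(J)=g(x+Q_nh)-g(x)$, the claim follows.
\end{proof}

\begin{lemma}
\label{lem_scalar}
Let $g\colon\B\to\R$ be bounded and uniformly smooth.
Suppose there is a non-decreasing function $\gamma$ with $\gamma(\tau)=o(\tau)$ such that
\begin{equation}
\label{eq_tail}
\limsup_{n\to\infty}|g(x+Q_nh)-g(x)|\le\gamma(\norm{h}_\infty)\qquad\text{whenever }x,\,x+h\in\B .
\end{equation}
Then $g$ is product continuous.
\end{lemma}

\begin{proof}
Let $z,\,z+h\in\B$ and $k\in\N$.
We switch off the remote past of $h$ in $k$ small steps.
Put $x^0=z+h$ and $x^j=x^{j-1}-Q_{n_j}h/k$ for $1\le j\le k$, with $n_j$ still to be chosen.
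Each entry of $x^{j-1}$ equals $z_t+\lambda h_t$ for some $\lambda\in[1/k,1]$.
So $x^{j-1}$ and $x^{j-1}-h/k$ lie in $\B$.
By \eqref{eq_tail}, we can choose $n_j$ with $|g(x^j)-g(x^{j-1})|\le\gamma(2/k)+k^{-2}$.
The perturbation $h'=x^k-z=\frac1k\sum_jP_{n_j}h$ has finite support, contained in the support of $h$. It satisfies $z+h'\in\B$ and
\[
|g(z+h')-g(z+h)|\le k\gamma(2/k)+1/k ,
\]
which tends to zero as $k\to\infty$.

Suppose $R_g(z)>c>0$.
By the above, there are finitely supported perturbations, arbitrarily far in the past, that change $g(z)$ by more than $c$.
From these we can select an infinite admissible family at $z$.
This contradicts $\mu_n(g)\to0$ from Lemma~\ref{lem_noise}.
Hence $R_g=0$, and $g$ is uniformly continuous by Lemma~\ref{lem_reg}(a).
\end{proof}

The next lemma is a nonlinear Orlicz--Pettis theorem.
Its use of the Bochner integral follows Kwapie\'n's proof of the linear one, see \cite[Ch.~IV]{Diestel}.

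\begin{lemma}
\label{lem_vector}
Let $H\colon\B\to\Yc$ be bounded and uniformly smooth.
If all readouts of $H$ are product continuous, then so is $H$.
\end{lemma}

\begin{proof}
Suppose $R_H(z)>c>0$.
If $z+h\in\B$, then $H(z+P_lh)$ converges weakly to $H(z+h)$ as $l\to\infty$.
Since the norm is weakly lower semicontinuous, we can again truncate. This gives an infinite admissible family $(h^i)$ at $z$ with $\norm{H(z+h^i)-H(z)}>c$ for all $i$.

Fix $k\ge3$ with $4\epsilon_k\le c/2$.
Let $X$ and $X_n$ be the random inputs \eqref{eq_X} for the whole family and for its first $n$ members, respectively.
We have $X_n\to X$ entrywise, so the finitely-valued random vectors $H(X_n)$ converge weakly to $F=H(X)$ for every outcome.
Thus $F$ is a weakly measurable function of $(\theta_i)_i$.
It takes values in the closed span of the values of the $H(X_n)$, which is separable.
By the Pettis measurability theorem, the bounded function $F$ is Bochner integrable.
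Testing against $L\in\Yc^*$ and using dominated convergence, we see that \eqref{eq_noise} passes from $X_n$ to $X$. Hence
\[
\norm{\E[F\mid\theta_i=1]-\E F}\ge c-4\epsilon_k\ge c/2\qquad\text{for all }i .
\]
On the other hand, functions $F'$ of finitely many $\theta_i$ are dense in the Bochner space $L^1$.
For such an $F'$ and all large $i$, we have $\E[F'\mid\theta_i=1]=\E F'$. The left-hand side is then at most $(2^k+1)\,\E\norm{F-F'}$, which can be made less than $c/2$.
This contradiction shows that $R_H=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm_main}}]
Product continuity clearly implies (ii).
Under (ii), Lemma~\ref{lem_reg}(c) shows that $H$ is a pointwise limit of product continuous maps, which gives (iii).
Assume (iii).
Borel sets for the product topology are Borel for the norm topology, so $H$ is bounded by Lemma~\ref{lem_reg}(b).
All readouts are product continuous by Lemmas~\ref{lem_baire} and~\ref{lem_scalar}, and Lemma~\ref{lem_vector} gives (i).

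Now let $H$ be uniformly differentiable.
Condition (iv) says that $DH(x)Q_nh\to0$ for all $x$ and $h$.
In view of \eqref{eq_taylor}, the readout $L\circ H$ then satisfies \eqref{eq_tail} with $\gamma(\tau)=\norm{L}\,\tau\,\omega_{DH}(\tau)$.
So (i) follows from Lemmas~\ref{lem_scalar} and~\ref{lem_vector}.

Conversely, assume (i).
Let $z\in\B$ and $\tau\in(0,1)$, and put $x=(1-\tau)z$.
By \eqref{eq_taylor} at $x$,
\[
\sup_{h\in\B}\norm{DH(z)Q_nh}\le2\omega_{DH}(\tau)+\frac1\tau\sup_{h\in\B}\norm{H(x+\tau Q_nh)-H(x)} .
\]
The last supremum tends to zero as $n\to\infty$ by product continuity.
If $\Zc$ is finite-dimensional, it does so uniformly in $z$, because $\B$ is compact.
Letting $\tau\to0$ proves (iv) and both claims of uniformity.
\end{proof}

\subsection*{Other domains}

\begin{lemma}
\label{lem_global}
Let $p\in[1,\infty]$, and let $H\colon\ell^p(\Zc)\to\Yc$ be product continuous on every ball.
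If $H$ is linear or $\Zc$ is finite-dimensional, then $H$ has the $p$-weighted FMP.
\end{lemma}

\begin{proof}
There are integers $n_1<n_2<\cdots$ such that $\norm{H(x)-H(x')}\le2^{-j}$ whenever $\norm{x}_p,\norm{x'}_p\le2j$ and $P_{n_j}x=P_{n_j}x'$.
For linear $H$, this follows from continuity at zero. For finite-dimensional $\Zc$, it follows from compactness of closed balls in the product topology.
Set $w_t=1$ for $|t|<n_1$. For $n_j\le|t|<n_{j+1}$, set $w_t=j^{-p}$ if $p<\infty$ and $w_t=j^{-1}$ if $p=\infty$.

Fix $z$ and an integer $N\ge\max\{1,\norm{z}_p\}$.
If $h\in\ell^p(\Zc)$ satisfies $\norm{h}_{w,p}\le1$, then $\norm{P_{n_{j+1}}h}_p\le j$.
Hence $\norm{H(z+P_{n_{j+1}}h)-H(z+P_{n_j}h)}\le2^{-j}$ for $j\ge N$.
Since $H(z+P_{n_j}h)\to H(z+h)$, summation gives
\[
\norm{H(z+h)-H(z)}\le2^{1-N}+\norm{H(z+P_{n_N}h)-H(z)} .
\]
The last term tends to zero with $\norm{h}_{w,p}$, and $N$ can be taken arbitrarily large.
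\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor_domains}}]
(a) Under (i), $H$ is the pointwise limit of the product continuous maps $H\circ P_n$, which gives (ii) and (iii).
Conversely, assume (ii) or (iii), and apply Theorem~\ref{thm_main} to $z\mapsto H(Nz)$ for every $N\in\N$.
This is permitted because its proof uses minimal continuity only at zero.
Lemma~\ref{lem_global} then yields (i).

(b) Condition (i) implies (ii) and $\infty$-continuity.
On $\B_0$, $\infty$-continuity implies (ii), because $P_nz\to z$ in norm.
So assume (ii).
By Lemma~\ref{lem_reg}(c) and (b), $H$ is bounded on $\B_0$. By Lemma~\ref{lem_noise}, its numbers $\mu_n$ relative to $\B_0$ tend to zero.

Fix $z\in\B$, put $y_a=H(P_az)$, and suppose that $(y_a)$ is not Cauchy.
Then there is $c>0$ such that $\norm{y_a-y_{a'}}>4c$ for arbitrarily late pairs $a<a'$.
For each $a$, there is $\beta(a)>a$ with
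\[
\norm{H(P_az+(P_l-P_b)z)-y_a}\le c\qquad\text{for all }l\ge b\ge\beta(a).
\]
Otherwise, we would find an infinite admissible family at $P_az$ that contradicts $\mu_n\to0$.

Given $n$, choose $a_1<a_1'<b_1<\dots<a_n<a_n'<b_n<l$ with $\norm{y_{a_i}-y_{a_i'}}>4c$ and $b_i\ge\max\{\beta(a_i),\beta(a_i')\}$.
For each $i$, some $d_i\in\{a_i,a_i'\}$ satisfies $\norm{y_{d_i}-y_l}>2c$.
The perturbations $h^i=(P_{d_i}-P_{b_i})z$ are admissible at $P_lz$, and $P_lz+h^i=P_{d_i}z+(P_l-P_{b_i})z$.
Hence $\norm{H(P_lz+h^i)-H(P_lz)}>c$ for all $i\le n$.
So $\mu_n\ge c$ for every $n$, a contradiction.

Thus $\tilde H(z)=\lim_nH(P_nz)$ exists on $\B$, and it extends $H$ by the minimal FMP.
It satisfies (ii) and $\rho_{\tilde H}\le\rho_H$.
By Theorem~\ref{thm_main}, it is product continuous.
\end{proof}

\section{Technical details for Section IV}

If $H_j(z)=A_j(z,\dots,z)$, then multilinearity gives
\begin{equation}
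\label{eq_kernels}
H_j(P_nz)=\sum_{t_1,\dots,t_j>-n}A_j(\delta^{t_1}z_{t_1},\dots,\delta^{t_j}z_{t_j}).
\end{equation}
By polarization, the kernels on the right are continuous as soon as $H_j\circ P_n$ is.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm_volterra}}]
Each of the first three properties is preserved by linear combinations, by uniform limits, and by composition with $z\mapsto\tau z$ for $\tau\in[0,1]$.
Uniformly on $\B$, we have $H=\sum_jH_j$ and
\[
H_j(z)=\lim_{\tau\downarrow0}\tau^{-j}\Big(H(\tau z)-\sum_{i<j}\tau^iH_i(z)\Big).
\]
By induction, $H$ has one of these properties if and only if every $H_j$ has it.
Each $H_j$ is minimally continuous and uniformly smooth on $\B$, so the three properties are equivalent by Theorem~\ref{thm_main}.

If all $H_j$ have the minimal FMP, then \eqref{eq_kernels} gives \eqref{eq_volterra}.
Conversely, \eqref{eq_volterra} expresses $H$ as an iterated pointwise limit of product continuous maps, so its readouts are Borel.
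\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm_p}}]
(a) The first property implies the second, because $P_nz\to z$ in $\ell^p(\Zc)$.
The homogeneous parts of $H$ are linear combinations of the maps $z\mapsto H(iz/m)$ with $0\le i\le m$.
They therefore inherit the second property, and \eqref{eq_kernels} gives the third.
The third implies the first by the Banach--Steinhaus theorem for polynomials: a pointwise limit of a sequence of continuous $j$-homogeneous polynomials on a Banach space is continuous \cite[Ch.~1]{HJ}.

(b) Suppose the condition holds, and let $H$ be as in (a).
We regard $H$ as a polynomial on $\ell^p(\Zc)$, where it is Lipschitz on bounded sets.
Assume that $z^l\to z$ entrywise in $\B^p$ while $\norm{H(z^l)-H(z)}>2c>0$.
For each $n$, the perturbation $Q_n(z^l-z)$ with large $l$ changes $H(z)$ by more than $c$, and so does a sufficiently long truncation of it.
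We obtain disjointly supported $h^1,h^2,\dots$ with $\norm{h^i}_p\le2$ and $\norm{H(z+h^i)-H(z)}>c$.

Expand $H(z+h)-H(z)=\sum_{j=1}^mB_j(h,\dots,h)$ with continuous $j$-linear maps $B_j$.
Fix $j$ and put $y_i=B_j(h^i,\dots,h^i)$.
For a finitely supported real sequence $a$ and independent uniform signs $\sigma_{i,l}$, let
\[
u^l=\sum_i\sigma_{i,l}|a_i|^{1/j}h^i\quad(l<j),\qquad u^j=\sum_i\operatorname{sgn}(a_i)\,\sigma_{i,1}\cdots\sigma_{i,j-1}|a_i|^{1/j}h^i .
\]
Taking the expectation removes all off-diagonal terms, so $\E B_j(u^1,\dots,u^j)=\sum_ia_iy_i$.
Since the supports are disjoint, $\norm{u^l}_p\le2\norm{a}_{p/j}^{1/j}$ for all $l\le j$. Thus
\[
\Big\lVert\sum_ia_iy_i\Big\rVert\le2^j\norm{B_j}\,\norm{a}_{p/j}\le2^j\norm{B_j}\,\norm{a}_{p/m} .
\]
The map $a\mapsto\sum_ia_iy_i$ therefore extends to a bounded operator on $\ell^{p/m}$, which is compact by assumption.
The unit vectors of $\ell^{p/m}$ are weakly null because $p/m>1$, and so $y_i\to0$.
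This holds for each $j$, which contradicts the choice of the $h^i$.

We turn to necessity.
The case $m\ge p$ is covered by the example preceding the theorem.
Let $m<p$, and let $S\colon\ell^{p/m}(\R)\to\Yc$ be bounded and not compact.
Since $SP_n$ has finite rank, $\inf_n\norm{SQ_n}>0$.
Hence there are disjointly supported unit vectors $u^t\in\ell^{p/m}(\R)$, $t\in\Z_-$, with $\inf_t\norm{Su^t}>0$.
By H\"older's inequality, $H(z)=S(\sum_tf(z_t)^mu^t)$ is a $p$-continuous $m$-homogeneous polynomial.
Since $H(\delta^tv)=Su^t$ does not tend to zero, $H$ lacks the $p$-weighted FMP.

Part (a) and both counterexamples apply without change on $\ell^p(\Zc)$.
Sufficiency in (b) holds on every ball by rescaling, so the final assertion follows from Lemma~\ref{lem_global}.
\end{proof}

\end{document}
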